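# Kernel Learning under an Arbitrary Known Noise Law: What Each Noisy Copy Is Worth

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study online kernel regression with the squared loss when each instance, an arbitrary point of $\mathbb R^d$, is seen only through $m$ noisy copies. Cesa-Bianchi, Shalev-Shwartz and Shamir obtained $O(\sqrt T)$ regret from two copies under known Gaussian noise. We ask how far this extends when the noise law is known but only its tails are constrained.

For the Gaussian kernel, two copies give $O(\sqrt T)$ regret under every sub-Gaussian law, provided the squared kernel width exceeds eight times the variance proxy. With one copy the regret can be $T^{1-o(1)}$, even for arbitrarily small bounded noise. The same is true of any fixed number of copies, in the worst case over tails of order $\exp(-t^\alpha)$ with $\alpha<2$.

For the kernel $(1+\|x-x'\|^2/s^2)^{-1}$ and the worst noise of diameter $D$, the two-copy minimax regret exponent is exactly $\max\{1/2,\,1-\pi s/(4D\ln 2)\}$. For $D\ge s$, the number of copies needed for $O(\sqrt T)$ regret is $2^{\Theta(D/s)}$. The main tool is an uncertainty inequality for two copies, whose exponent is optimal.

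## 1 Introduction

The error law of a measurement is often known, because the device was calibrated or because the noise was added on purpose. There is less reason to expect that law to be Gaussian. It may be bounded or discrete, and its Fourier transform may vanish, in which case the learner cannot undo the noise by dividing by it.

In [4], Cesa-Bianchi, Shalev-Shwartz and Shamir asked when side information about the noise allows learning from a fixed number of copies per example. Their earlier method [5] needs a random number of copies; both works are collected in [6]. For linear predictors, moment information suffices. For the Gaussian kernel, they assume known Gaussian noise and use two copies. They obtain $O(\sqrt T)$ regret against comparators that satisfy an angle condition. Other radial kernels, such as the Cauchy kernel $(1+\|x-x'\|^2/s^2)^{-1}$ of their case study, are replaced by approximations.

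What do the Gaussian assumption and the second copy each contribute? We answer this in three settings. The noise law is always known, and the comparators form a whole ball of the kernel space.

1. **Sub-Gaussian noise, Gaussian kernel.** If the variance proxy $\Sigma$ and the width $s^2$ satisfy $8\|\Sigma\|<s^2$, two copies give $O(\sqrt T)$ regret. The constant $8$ cannot be lowered below $4.49$. With one copy, arbitrarily small bounded noise can force regret $T^{1-o(1)}$.
2. **Noise of diameter $D$, Cauchy kernel.** We find the exact worst-case regret exponent for two copies. With $m$ copies, the exponent falls short of $1$ by $\Theta(\min\{1,(s/D)\log m\})$, so further copies help only logarithmically.
3. **Tails of order $\exp(-t^\alpha)$ with $\alpha<2$, Gaussian kernel.** No fixed number of copies guarantees regret $T^{1-c}$ with $c>0$. Sublinear regret can be guaranteed with a fixed number of copies exactly when $\alpha\ge1$.

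The closest statistical work concerns deconvolution. Regression with errors in variables is usually analysed under lower bounds on the characteristic function of the noise [8, 2], and our gradient estimate is an online relative of the deconvolved least squares criterion of [2]. Zeros of the characteristic function are known to slow down density estimation when the signal is widely spread [9, 1]. Meister and Neumann [14] discovered that replicated measurements remove the effect of such zeros, for oscillating transforms with prescribed decay. The idea that a second copy repairs zeros is therefore theirs. Replicates have also been used to cope with an unknown error law [7, 3].

Our bounds assume nothing about the Fourier transform of the noise. To our knowledge, the two-copy inequalities (Lemma 2 and Theorem 3) and the regret bounds derived here are new.

## 2 Framework and Notation

We consider the Gaussian and Cauchy kernels on $\mathbb R^d$,
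$$k_G(x,x')=e^{-\|x-x'\|^2/s^2},\qquad k_C(x,x')=\big(1+\|x-x'\|^2/s^2\big)^{-1}.$$
Each equals $\int e^{i\langle a,x-x'\rangle}\rho(da)$ for a rotation-invariant probability measure $\rho$. The one-dimensional marginals of $\rho$ have density
$$\rho_1(a)=\frac{s}{2\sqrt\pi}e^{-s^2a^2/4}\ \text{ for }k_G,\qquad \rho_1(a)=\frac s2e^{-s|a|}\ \text{ for }k_C .$$
We realize the kernel space as the real Hilbert space $\mathcal H$ of all $w\in L^2(\rho)$ with $w(-a)=\overline{w(a)}$. The feature map is $\Psi(x)(a)=e^{-i\langle a,x\rangle}$, and $w$ represents the predictor
$$f_w(x)=\langle w,\Psi(x)\rangle=\int w(a)e^{i\langle a,x\rangle}\rho(da).$$

Let $P$ be a zero-mean law on $\mathbb R^d$, known to the learner. In round $t$ the learner chooses a function $f_t$, and the adversary chooses $(x_t,y_t)\in\mathbb R^d\times[-1,1]$. The learner then observes $y_t$ and the copies $x_t+\xi_1,\dots,x_t+\xi_m$, where the $\xi_j$ are fresh independent draws from $P$. The regret against the ball of radius $B$ is
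$$\mathbb E\Big[\sum_{t=1}^T(f_t(x_t)-y_t)^2-\min_{\|u\|\le B}\sum_{t=1}^T(f_u(x_t)-y_t)^2\Big].\tag{1}$$
Let $R_T(P,m)$ be the minimax value of (1) for $B=1$. Predicting zero shows that it is at most $T$. For a class of laws, put $R_T(\mathcal P,m)=\sup_{P\in\mathcal P}R_T(P,m)$. We use three classes:

- $\mathcal S_\Sigma$: laws with $\mathbb Ee^{\langle\lambda,\xi\rangle}\le e^{\lambda^\top\Sigma\lambda/2}$ for all $\lambda\in\mathbb R^d$.
- $\mathcal B_D$: laws whose support has diameter at most $D$.
- $\mathcal T_{\alpha,\sigma}$: laws with $\mathbb E\exp((\|\xi\|/\sigma)^\alpha)\le2$.

Asymptotic statements about regret refer to $T\to\infty$ with all other parameters fixed.

Our upper bounds hold against adaptive adversaries and use predictors from the comparator ball. They are statistical, and we do not analyse running time. Our lower bounds use oblivious adversaries and allow the learner arbitrary functions $f_t$. They make use of the absence of a bound on $\|x_t\|$, which Theorem 3 of [4] does not impose either. Except in Theorem 2, the hard noise law depends on $T$.

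## 3 Overview of Techniques

### 3.1 Estimating a Single Frequency

The gradient of the squared loss is a linear combination of the exponentials $e^{i\langle\omega,x\rangle}$, so it suffices to estimate these. Given copies $z_j=x+\xi_j$, the vector of differences $\Delta=(z_2-z_1,\dots,z_m-z_1)$ does not depend on $x$. As in Pitman's treatment of location parameters, we condition on it. Using a regular conditional law of $\xi_1$ given $\Delta$, define
$$\psi_\omega(\Delta)=\mathbb E\big[e^{i\langle\omega,\xi_1\rangle}\mid\Delta\big],\qquad V_m(\omega)=\mathbb E|\psi_\omega(\Delta)|^2 .$$
Whenever $V_m(\omega)>0$, the statistic
$$g(\omega)=e^{i\langle\omega,z_1\rangle}\,\overline{\psi_\omega(\Delta)}\,/\,V_m(\omega)\tag{2}$$
satisfies $\mathbb Eg(\omega)=e^{i\langle\omega,x\rangle}$ and $\mathbb E|g(\omega)|^2=1/V_m(\omega)$. Upper bounds on regret thus follow from lower bounds on $V_m$.

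### 3.2 A Doubling Inequality

The function $V_1$ is the squared modulus of the characteristic function. Hardy's uncertainty principle [10] limits its overall decay under sub-Gaussian tails, but it can still vanish at individual frequencies. In contrast, $V_2$ obeys a bound at every frequency.

Let $L$ be the logarithmic moment generating function of $\langle\omega,\xi_1-\xi_2\rangle$, and let $U$ have density $1/\cosh(\pi u)$. For light-tailed noise we prove
$$L(t)\le\tfrac12\ln V_2(\omega)+\tfrac12\,\mathbb E\,L(2t+2U).\tag{3}$$
One application of (3) handles sub-Gaussian noise. Iterating it gives the optimal exponent for bounded noise.

### 3.3 Hiding a Parity

For the lower bounds we put the instances and the noise on a lattice, and take a target that vanishes at its odd points. Doubling the probability of the even points and halving the target leaves the correlation between labels and instances unchanged. To notice the change, the learner must estimate how often the clean instance is even. Each lower bound then reduces to finding a noise law that hides the parity of an integer from $m$ copies.

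## 4 Setting 1: Sub-Gaussian Noise

All our upper bounds use Algorithm 1, which is online gradient descent [16] with estimated gradients, as in [4, 5]. It takes as input an even measurable function $\Lambda\ge1/V_m$ and discards the frequencies where $\Lambda>T$.

We analyse it in a more demanding *extended protocol*. The learner sees only an unbiased version $\tilde y_t$ of the label, independent of the instance noise, with $\mathbb E\tilde y_t^2\le B_y^2$. The noise law may change every round, provided that it is disclosed together with the copies and satisfies $1/V_m\le\Lambda$.

> **Algorithm 1.** Parameters: $B,\eta,\Lambda$. Initialize $w_1=0$.
>
> For $t=1,\dots,T$:
> 1. Predict with $f_{w_t}$. Receive $\tilde y_t$ and the noisy copies of $x_t$.
> 2. Let $g_t(\omega)$ be the statistic (2) if $\Lambda(\omega)\le T$, and $0$ otherwise.
> 3. Let $\tilde\nabla_t(a)=2\int w_t(b)\,g_t(b-a)\,\rho(db)-2\tilde y_t\,g_t(-a)$.
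> 4. Let $w_{t+1}$ be the projection of $w_t-\eta\tilde\nabla_t$ onto the ball of radius $B$.

**Lemma 1.** *Let $a,b$ be independent with law $\rho$, and put*
$$\varepsilon^2=\max\big\{\mathbb E\min(1,\Lambda(a)/T),\ \mathbb E\min(1,\Lambda(a-b)/T)\big\}.$$
*In the extended protocol, Algorithm 1 with $\eta=B/(2(B+B_y)\varepsilon T)$ has regret at most $8B(B+B_y)\,\varepsilon T$.*

**Lemma 2.** *Every $P\in\mathcal S_\Sigma$ satisfies $V_2(\omega)\ge\exp(-\omega^\top\Sigma\omega)$ for all $\omega$.*

The right-hand side is exactly $V_1(\omega)$ for $\mathcal N(0,\Sigma)$. In this sense, two copies under any sub-Gaussian law are worth at least one Gaussian copy. All proofs are in the appendices.

**Theorem 1.** *Consider the kernel $k_G$.*

*(a) Let $\theta\in(0,1]$ satisfy $8\theta\|\Sigma\|<s^2$. In the extended protocol, with two copies and noise laws in $\mathcal S_\Sigma$, Algorithm 1 with $\Lambda(\omega)=e^{\omega^\top\Sigma\omega}$ has regret at most*
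$$8B(B+B_y)\,\det\!\big(I-8\theta\Sigma/s^2\big)^{-1/4}\;T^{1-\theta/2}.$$

*(b) For every $\sigma>0$,* $\;R_T(\mathcal S_{\sigma^2I},2)\ge T^{\,1-\pi^2s^2/(128\sigma^2\ln2)-o(1)}$.

For $\Sigma=\sigma^2I$, the regret is therefore $O(\sqrt T)$ when $s^2>8\sigma^2$. It is polynomially larger when $s^2<(64\ln2/\pi^2)\sigma^2\approx4.49\,\sigma^2$. We have not determined the threshold between these constants. If $s^2\ge16d\sigma^2$, the determinant factor is at most $2^{1/4}$, so the bound is dimension-free under the same scaling as in [4].

The second copy cannot be dropped, however small the noise is.

**Theorem 2.** *For every $D>0$ there is one law $P\in\mathcal B_D$, independent of $T$, such that $R_T(P,1)=T^{1-o(1)}$ for both $k_G$ and $k_C$. In contrast, $R_T(\mathcal B_D,2)=\Theta(\sqrt T)$ for $k_G$.*

## 5 Setting 2: Bounded Noise

For bounded noise we identify the worst-case cost of a frequency up to a polynomial factor.

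**Theorem 3.** *Every $P\in\mathcal B_D$ satisfies*
$$V_2(\omega)\ge4^{-D\|\omega\|/\pi}\qquad\text{for all }\omega\in\mathbb R^d.$$
*Conversely, if $n=D\|\omega\|/\pi$ is a positive integer, a centered and rescaled binomial law in $\mathcal B_D$ has $V_2(\omega)\le(2n+1)^24^{-n}$.*

The spectral measure of the Cauchy kernel also decays exponentially. The competition between the two rates determines the regret, and the kernel need not be approximated.

**Theorem 4.** *For the kernel $k_C$ and all $d,s,D$,*
$$\lim_{T\to\infty}\frac{\ln R_T(\mathcal B_D,2)}{\ln T}=\max\Big\{\frac12,\ 1-\frac{\pi s}{4D\ln2}\Big\}.$$
*If $D<\pi s/\ln4$, then $R_T(\mathcal B_D,2)=\Theta(\sqrt T)$.*

### 5.1 Extension to More Copies

Averaging $m$ copies divides the standard deviation of the noise by $\sqrt m$. One might expect about $(D/s)^2$ copies to restore $O(\sqrt T)$ regret. In the worst case, however, the effective diameter shrinks only by a factor of order $\log m$.

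**Lemma 3.** *For $m\ge2$, every $P\in\mathcal B_D$ satisfies $V_m(\omega)\ge\exp\big(-\frac{4\pi D\|\omega\|}{3\lfloor\log_2m\rfloor}\big)$ for all $\omega$.*

**Theorem 5.** *Consider the kernel $k_C$, fix $m\ge1$, and let $\beta=(s/D)\log_2m$. Then*
$$T^{\,1-\min\{1/2,\ 146\beta\}-o(1)}\ \le\ R_T(\mathcal B_D,m)\ \le\ O\big(T^{\,1-\min\{1/2,\ \beta/17\}}\big).$$
*In particular, for $D\ge s$, the least $m$ with $R_T(\mathcal B_D,m)=O(\sqrt T)$ is $2^{\Theta(D/s)}$, with absolute constants in the exponent.*

## 6 Setting 3: Heavier Tails

Under sub-Gaussian noise, Theorem 1(a) improves polynomially on the trivial bound at every width. This fails for every smaller tail exponent.

**Theorem 6.** *Consider the kernel $k_G$, and fix $m\ge2$ and $\sigma>0$. Then*
$$R_T(\mathcal T_{\alpha,\sigma},m)=\begin{cases}T\exp\big(-\Theta((\ln T)^{2-2/\alpha})\big),&1<\alpha<2,\\[2pt] T\exp\big(-\Theta((\ln\ln T)^2)\big),&\alpha=1,\\[2pt] \Theta(T),&0<\alpha<1.\end{cases}$$

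For linear predictors, a second-moment bound and two copies give $O(\sqrt T)$ regret [4, Theorem 1]. For the Gaussian kernel, even exact knowledge of the law, together with bounds on all its moments, does not guarantee sublinear regret from a fixed number of copies.

## A Proof of Lemma 1

We have $|g_t|\le T$ and $g_t(-\omega)=\overline{g_t(\omega)}$, so $\tilde\nabla_t\in\mathcal H$. Let $\mathbb E_t$ denote expectation over the noise of round $t$, given everything chosen before it is drawn. The gradient of the clean loss at $w_t$ is
$$\nabla_t(a)=2\int w_t(b)e^{i\langle b-a,x_t\rangle}\rho(db)-2y_te^{-i\langle a,x_t\rangle}.$$
By (2), for every $\omega$,
$$\mathbb E_t|g_t(\omega)|^2\le T\min(1,\Lambda(\omega)/T),\qquad\big|\mathbb E_tg_t(\omega)-e^{i\langle\omega,x_t\rangle}\big|^2\le\min(1,\Lambda(\omega)/T).$$
For any bounded function $v$, Cauchy–Schwarz shows that $a\mapsto\int w_t(b)v(b-a)\rho(db)$ has $L^2(\rho)$ norm at most $B(\mathbb E_{a,b}|v(b-a)|^2)^{1/2}$. Also $|y_t|\le B_y$. Writing $\Gamma=2(B+B_y)\varepsilon$, we obtain
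$$\mathbb E_t\|\tilde\nabla_t\|^2\le\Gamma^2T,\qquad\|\mathbb E_t\tilde\nabla_t-\nabla_t\|\le\Gamma .$$
By convexity, the regret against $u$ is at most
$$\sum_t\langle\tilde\nabla_t,w_t-u\rangle+\sum_t\langle\mathbb E_t\tilde\nabla_t-\tilde\nabla_t,w_t-u\rangle+\sum_t\langle\nabla_t-\mathbb E_t\tilde\nabla_t,w_t-u\rangle .$$
We bound the expected supremum of each sum over $\|u\|\le B$.

- By [16], the first sum is at most $B^2/(2\eta)+\frac\eta2\sum_t\|\tilde\nabla_t\|^2$, whose expectation is at most $B\Gamma T$.
- In the second sum, the terms involving $w_t$ have mean zero. Martingale differences are orthogonal, so the rest contributes at most $B(\sum_t\mathbb E\|\tilde\nabla_t\|^2)^{1/2}\le B\Gamma T$.
- The third sum is at most $2B\Gamma T$.

The total is $4B\Gamma T=8B(B+B_y)\varepsilon T$. ∎

We will often use the following consequence of $\min(1,x)\le x^\theta$, valid for $\theta\in(0,1]$:
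$$\varepsilon^2\le T^{-\theta}\max\{\mathbb E\Lambda(a)^\theta,\ \mathbb E\Lambda(a-b)^\theta\}.\tag{4}$$

## B Lower Bounds on $V_m$

Since $V_m(0)=1$, fix $\omega\ne0$. Write
$$X_j=\langle\omega,\xi_j\rangle,\quad W=X_1-X_2,\quad F(\zeta)=\mathbb Ee^{\zeta X_1},\quad G(\zeta)=\mathbb Ee^{\zeta W}=F(\zeta)F(-\zeta).$$
Let $V=V_2(\omega)$, and let $L=\ln G$ on the real line. Then $L(0)=0$, and $L\ge0$ because $W$ is symmetric.

### B.1 Proof of Eq. (3) and Lemma 2

Let $t$ be real with $G(2t)<\infty$. Since $W$ is a function of $\Delta$,
$$F(t+i/2)\,F(-t+i/2)=\mathbb E\big[e^{iX_1}e^{(t-i/2)W}\big]=\mathbb E\big[\psi_\omega(\Delta)\,e^{(t-i/2)W}\big].$$
As $F(\bar\zeta)=\overline{F(\zeta)}$, the left-hand side has modulus $|G(t\pm i/2)|$. Cauchy–Schwarz gives
$$|G(t\pm i/2)|^2\le V\,G(2t).\tag{5}$$
In particular, $V>0$ whenever $G$ is finite near $0$. Otherwise the analytic function $G$ would vanish on a segment, although $G(0)=1$.

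We use Hirschman's form of the three-lines theorem [11], on the middle line of the strip. If $\Phi$ is analytic on the closed strip $|\operatorname{Im}\zeta|\le1/2$ and $\ln|\Phi(\zeta)|$ is bounded above there by a polynomial in $|\zeta|$, then for real $t$,
$$\ln|\Phi(t)|\le\tfrac12\mathbb E\ln|\Phi(t+U+i/2)|+\tfrac12\mathbb E\ln|\Phi(t+U-i/2)|.$$
Here $U$ has density $1/\cosh(\pi u)$, characteristic function $\lambda\mapsto1/\cosh(\lambda/2)$, and variance $1/4$.

Suppose that $L$ grows at most polynomially. Since $|G(t+iy)|\le G(t)$, Hirschman's inequality applies to $G$. Substituting (5) into it gives (3). Taking $t=0$ yields
$$\ln(1/V)\le\mathbb E\,L(2U).\tag{6}$$
For $P\in\mathcal S_\Sigma$ we have $L(t)\le t^2\,\omega^\top\Sigma\omega$. Since $\mathbb E(2U)^2=1$, Lemma 2 follows. ∎

### B.2 Proof of the Inequality in Theorem 3

Let $D'=D\|\omega\|$. Then $|W|\le D'$, so $L(t)\le D'|t|$. Apply (3) $r$ times, starting at $t=0$, with independent copies $U_1,U_2,\dots$ of $U$:
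$$0\le(1-2^{-r})\ln V+2^{-r}\,\mathbb E\,L\big(2^rU_1+2^{r-1}U_2+\dots+2U_r\big).$$
Hence
$$(1-2^{-r})\ln(1/V)\le D'\;\mathbb E\Big|\sum_{j=1}^r2^{1-j}U_j\Big| .$$
The sum converges in $L^2$ to a variable $U_\infty$. By the duplication formula for $\sinh$, its characteristic function is
$$\prod_{j\ge1}\frac1{\cosh(\lambda/2^j)}=\frac{\lambda}{\sinh\lambda}.$$
This is the logistic law with $\Pr(|U_\infty|>x)=2/(1+e^{\pi x})$, so $\mathbb E|U_\infty|=(\ln4)/\pi$. Letting $r\to\infty$ gives $V\ge4^{-D'/\pi}$. ∎

The converse part of Theorem 3 is proved in Lemma 6.

### B.3 Proof of Lemma 3

Let $\ell(\lambda)=-\ln|\mathbb Ee^{i\lambda X_1}|^2\in[0,\infty]$. If $\lambda_1+\dots+\lambda_m=1$, then $\prod_je^{i\lambda_jX_j}$ equals $e^{iX_1}$ times a function of $\Delta$ of modulus one. Taking expectations and applying Cauchy–Schwarz gives
$$\ln(1/V_m(\omega))\le\ell(\lambda_1)+\dots+\ell(\lambda_m).\tag{7}$$

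Next we derive a classical logarithmic integral bound (see [13]). The function $\Phi(\zeta)=\mathbb Ee^{i\zeta(W+D')}$ is bounded and analytic in the upper half-plane. It satisfies $|\Phi(\lambda)|=e^{-\ell(\lambda)}$ on the real line, and $\Phi(iy)\ge e^{-D'y}$ for $y>0$. The Poisson inequality for $\ln|\Phi|$ therefore gives
$$-D'y\le-\frac1\pi\int\frac{y\,\ell(\lambda)}{\lambda^2+y^2}\,d\lambda .$$
Dividing by $y$ and letting $y\downarrow0$, we get $\int_0^\infty\ell(\lambda)\lambda^{-2}d\lambda\le\pi D'/2$.

Let $J=\lfloor\log_2m\rfloor$. The $J$ intervals $I_r=[\frac1{3r},\frac2{3r}]$, for $r=1,2,4,\dots,2^{J-1}$, have disjoint interiors. One of them thus satisfies $\int_{I_r}\ell(\lambda)\lambda^{-2}d\lambda\le\pi D'/(2J)$.

Since $2r\le m$, we may use (7) with $r$ entries equal to $\lambda$, another $r$ equal to $1/r-\lambda$, and the rest zero. The reflection $\lambda\mapsto1/r-\lambda$ preserves $I_r$. Averaging over $\lambda\in I_r$ gives
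$$\ln(1/V_m(\omega))\le6r^2\int_{I_r}\ell(\lambda)\,d\lambda\le\frac83\int_{I_r}\frac{\ell(\lambda)}{\lambda^2}\,d\lambda\le\frac{4\pi D'}{3J}.\qquad∎$$

## C Auxiliary Lemmas for the Regret Lower Bounds

The first bound is standard and does not use the noise.

**Lemma 4.** *For either kernel and all $P,m$, we have $R_T(P,m)\ge\sqrt{T/2}-2$.*

**Proof.** Place $x_1,\dots,x_T$ so far apart that their Gram matrix has all eigenvalues in $[1/2,2]$. Let the labels be independent fair signs. The learner's expected loss is at least $T$. The comparator $u=(2T)^{-1/2}\sum_ty_t\Psi(x_t)$ satisfies $\|u\|\le1$, $\sum_ty_tf_u(x_t)\ge\sqrt{T/8}$ and $\sum_tf_u(x_t)^2\le2$. Its loss is therefore at most $T-\sqrt{T/2}+2$. ∎

We now formalize Subsection 3.3. Fix $h>0$, an integer $N\ge1$, and three probability distributions on $\mathbb Z$:

- $p$, the law of an integrable variable $\nu$;
- $q$, which gives mass $1/2$ to the even integers, and mass at least $1/4$ to the even integers in $[-N,N]$;
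- $\mu$, which is supported on the odd integers.

For $z\in\mathbb Z^m$, define
$$S(z)=\sum_j(-1)^jq_j\prod_{l=1}^mp_{z_l-j},\qquad\Pi(z)=\sum_j\mu_j\prod_{l=1}^mp_{z_l-j},$$
and let
$$\chi=\sum_z\min\big\{|S(z)|,\ S(z)^2/\Pi(z)\big\},$$
where a term with $\Pi(z)=0$ is read as $|S(z)|$.

**Lemma 5.** *Let $P$ be the law of $h(\nu-\mathbb E\nu)e_1$, where $e_1$ is the first coordinate vector. If $\chi\le1/T$, then for either kernel*
$$R_T(P,m)\ge\frac{T}{256\,Nh}\;\rho_1\Big(\frac\pi{2h}+\frac1{Nh}\Big).$$

**Proof.** *The target.* Put $\delta=1/(Nh)$, $\rho_*=\rho_1(\frac\pi{2h}+\delta)$ and $c=2\sqrt{\delta\rho_*}$. Define
$$w(a)=\frac{c}{4\delta\rho_1(a_1)}\ \text{ if }\ \Big||a_1|-\frac\pi{2h}\Big|\le\delta,\qquad w(a)=0\ \text{ otherwise}.$$
Then $\|w\|^2\le c^2/(4\delta\rho_*)=1$. The function $f=f_w$ is thus bounded by one in absolute value. With $\operatorname{sinc}x=(\sin x)/x$, it satisfies
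$$f(jhe_1)=c\,\cos(\pi j/2)\operatorname{sinc}(j/N).$$
We abbreviate this value to $f(j)$. It vanishes for odd $j$, and its square is at least $c^2/2$ for even $j\in[-N,N]$. Let $q^e$ and $q^o$ be $q$ conditioned on the even and odd integers. Then
$$\sum_jq_j^e\,f(j)^2\ge c^2/4=\delta\rho_* .$$

*Two environments.* Set
$$\mu^0=\tfrac14q^e+\tfrac14q^o+\tfrac12\mu,\quad f^0=f,\qquad\qquad\mu^1=\tfrac12q^e+\tfrac12\mu,\quad f^1=f/2 .$$
In environment $\iota\in\{0,1\}$ the examples are i.i.d. The instance is $jhe_1$ with $j\sim\mu^\iota$, and the label is a sign with conditional mean $f^\iota(j)$. Since $f^\iota$ is an admissible comparator, the regret is at least $\sum_t\mathbb E\|f_t-f^\iota\|^2_{L^2(\mu^\iota)}$.

*Indistinguishability.* We have $f^0\mu^0=f^1\mu^1$ and $\mu^1_j-\mu^0_j=\frac12(-1)^jq_j$. The observation in one round is equivalent to $(z,y)$, where $z_l=j+\nu_l$. Its laws $Q_0,Q_1$ in the two environments satisfy
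$$Q_1(z,y)-Q_0(z,y)=S(z)/4,\qquad Q_0(z,y),\,Q_1(z,y)\ge\Pi(z)/4 .$$
Consequently,
$$\sum_{z,y}\big(\sqrt{Q_0}-\sqrt{Q_1}\big)^2\le2\sum_z\min\Big\{\frac{|S|}4,\frac{S^2}{16\Pi}\Big\}\le\frac\chi2\le\frac1{2T}.$$
This squared Hellinger distance is subadditive over products, and its square root bounds the total variation distance [15, Section 2.4]. In every round, the two laws of the history therefore have common mass at least $1-1/\sqrt2>1/4$.

*Conclusion.* Every function $v$ satisfies
$$\|v-f^0\|^2_{L^2(\mu^0)}+\|v-f^1\|^2_{L^2(\mu^1)}\ge\frac14\sum_jq^e_j\,\frac{f(j)^2}8\ge\frac{\delta\rho_*}{32}.$$
Condition on the learner's internal randomness, apply this to $v=f_t$, and integrate against the common mass. Summing over $t$, the two regrets add up to at least $T\delta\rho_*/128$. One of them is at least half of this. ∎

Write $\hat p(\theta)=\sum_jp_je^{ij\theta}$, and similarly for other sequences. Then
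$$\hat S(\theta_1,\dots,\theta_m)=\hat q(\pi+\theta_1+\dots+\theta_m)\prod_l\hat p(\theta_l).\tag{8}$$
For any $\mu$, Cauchy–Schwarz and Parseval give
$$\chi\le\|S\|_1\le|\operatorname{supp}S|^{1/2}\,\sup|\hat S| .\tag{9}$$
The choice $q=\mathrm{Bin}(N,1/2)$ is admissible, and has $|\hat q(\pi+\theta)|=|\sin(\theta/2)|^N$.

The bound (9) is too crude for the exact exponent in Theorem 4. The distribution $\mu$ was introduced to allow the following sharper estimate.

**Lemma 6.** *Let $m=2$ and $p=\mathrm{Bin}(n,1/2)$, and let $P$ be as in Lemma 5. Then $V_2(\pi e_1/h)\le(2n+1)^24^{-n}$. Moreover, if $N=n^2$, $q=\mathrm{Bin}(N,1/2)$, and $\mu$ is uniform on the odd integers in $[-n,N+n]$, then $\chi\le Cn^64^{-n}$ for an absolute constant $C$.*

Taking $h=D/n$ and rotating $e_1$ to the direction of $\omega$, the first claim completes the proof of Theorem 3.

**Proof.** For integers $|\Delta|\le n$, let $A_\Delta(\theta)=\sum_jp_jp_{j+\Delta}e^{ij\theta}$, and put $r=n-\Delta$. By the symmetry of $p$, $A_\Delta(\theta)$ is the coefficient of $\zeta^r$ in $4^{-n}(1+\zeta e^{i\theta})^n(1+\zeta)^n$. In particular, $A_\Delta(0)=4^{-n}\binom{2n}r$.

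Replacing $\zeta$ by $\zeta e^{-i\theta/2}$ preserves the moduli of the coefficients and turns the polynomial into $4^{-n}(1+2\zeta\cos(\theta/2)+\zeta^2)^n$. With $c=|\cos(\theta/2)|$, we get for all $x>0$
$$|A_\Delta(\theta)|\le4^{-n}x^{-r}(1+2cx+x^2)^n\le4^{-n}(1+c)^nx^{-r}(1+x^2)^n .$$
Square this and use the standard entropy bound $\inf_{\tau>0}\tau^{-r}(1+\tau)^{2n}\le(2n+1)\binom{2n}r$. The result is
$$|A_\Delta(\theta)|^2\le(2n+1)\,4^{-n}(1+c)^{2n}A_\Delta(0).\tag{10}$$
Since $V_2(\pi e_1/h)=\sum_\Delta|A_\Delta(\pi)|^2/A_\Delta(0)$, the first claim follows.

For fixed $\Delta$, the sequence $z\mapsto S(z,z+\Delta)$ has Fourier transform $\hat q(\pi+\theta)A_\Delta(\theta)$. Furthermore,
$$|\hat q(\pi+\theta)|^2(1+c)^{2n}=(1-c^2)^{n^2}(1+c)^{2n}\le e^{-n^2c^2+2nc}\le e.$$
With $\kappa=e(2n+1)4^{-n}$, Eq. (10) therefore gives
$$S(z,z+\Delta)^2\le\kappa A_\Delta(0),\qquad|A_\Delta(\pi)|^2\le\kappa A_\Delta(0).$$

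The value $S(z,z+\Delta)$ vanishes unless $0\le z\le N+n$ and $|\Delta|\le n$. Let $M=O(n^2)$ be the size of the support of $\mu$. For these $z$ and $\Delta$,
$$\Pi(z,z+\Delta)=\frac1M\sum_{j:\ z-j\text{ odd}}p_jp_{j+\Delta}\ge\frac{A_\Delta(0)-|A_\Delta(\pi)|}{2M}.$$
If $|A_\Delta(\pi)|\le A_\Delta(0)/2$, then $S^2/\Pi\le4M\kappa$. Otherwise $A_\Delta(0)^2/4\le\kappa A_\Delta(0)$, so $A_\Delta(0)\le4\kappa$ and $|S|\le2\kappa$. Thus each of the $O(n^3)$ nonzero terms of $\chi$ is $O(n^34^{-n})$. ∎

## D Proofs of Theorems 1, 2, 4 and 5

### D.1 Proof of Theorem 1

(a) Lemma 2 shows that $\Lambda$ is admissible. For $k_G$ we have $a\sim\mathcal N(0,2I/s^2)$ and $a-b\sim\mathcal N(0,4I/s^2)$. Hence
$$\mathbb E\Lambda(a)^\theta\le\mathbb E\Lambda(a-b)^\theta=\det(I-8\theta\Sigma/s^2)^{-1/2}.$$
Now apply (4) and Lemma 1.

(b) Let $n$ be the least positive integer with $Cn^64^{-n}\le1/T$, so that
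$$n=(1+o(1))\ln T/\ln4.\tag{11}$$
Use Lemmas 5 and 6 with $h=2\sigma/\sqrt n$. The noise is a sum of $n$ independent signs times $\sigma e_1/\sqrt n$, so its law lies in $\mathcal S_{\sigma^2I}$. The regret is at least $T\exp(-(1+o(1))\pi^2s^2n/(64\sigma^2))$. Substituting (11) gives the claim. ∎

### D.2 Proof of Theorem 2

Fix $n\ge2$ and $h=D2^{1-n}/n$. Let $P_n$ be the law in Lemma 5 for $p=\mathrm{Bin}(n,1/2)$. With $m=1$ and $q=\mathrm{Bin}(N,1/2)$, Eq. (9) gives
$$\chi\le\sqrt{N+n+1}\,\max_{0\le c\le1}c^n(1-c^2)^{N/2}\le\sqrt{N+n+1}\,(n/N)^{n/2}.$$
This is at most $1/T$ for some $N=O(T^{2/(n-1)})$. Lemma 5 yields $R_T(P_n,1)\ge c_nT^{1-2/(n-1)}$, where $c_n>0$ does not depend on $T$.

Let $P$ be the convolution of all the $P_n$, $n\ge2$. It has mean zero, and its support has diameter at most $\sum_{n\ge2}D2^{1-n}=D$. A learner facing $P_n$ can add the other components itself and then run a learner for $P$. Hence $R_T(P,1)\ge R_T(P_n,1)$ for every $n$, which proves the first claim.

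For the second claim, take $\Lambda(\omega)=4^{D\|\omega\|/\pi}$, as Theorem 3 permits. Gaussian vectors have all exponential moments, so (4) with $\theta=1$ and Lemma 1 give $O(\sqrt T)$. Lemma 4 gives the matching lower bound. ∎

### D.3 Proof of Theorem 4

For $k_C$, we have $\mathbb Ee^{\lambda\|a\|}<\infty$ whenever $0\le\lambda<s$. Indeed, for any $\epsilon>0$, the norm $\|a\|$ is at most $1+\epsilon$ times the largest of finitely many unit projections of $a$. Each projection has density $\frac s2e^{-s|\cdot|}$. Since $\|a-b\|\le\|a\|+\|b\|$, Lemma 1 and (4) give the implication
$$\Lambda(\omega)=e^{\gamma\|\omega\|},\quad0<\theta\le1,\quad\theta\gamma<s\quad\Longrightarrow\quad\text{regret }O(T^{1-\theta/2}).\tag{12}$$
Theorem 3 allows $\gamma=D\ln4/\pi$ for all of $\mathcal B_D$. If $\gamma<s$, take $\theta=1$. Otherwise let $\theta\uparrow s/\gamma$. This proves the upper bounds.

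For the lower bound, use Lemmas 5 and 6 with $n$ as in (11) and $h=D/n$. The noise law lies in $\mathcal B_D$, and
$$R_T(\mathcal B_D,2)\ge\frac{sT}{512\,nD}\exp\Big(-\frac{\pi sn}{2D}-\frac s{nD}\Big)=T^{\,1-\pi s/(4D\ln2)-o(1)}.$$
Combining this with Lemma 4 finishes the proof. ∎

### D.4 Proof of Theorem 5

The case $m=1$ follows from Theorem 2, so let $m\ge2$.

*Upper bound.* Since $\lfloor\log_2m\rfloor\ge\frac12\log_2m$, Lemma 3 allows $\gamma=8\pi D/(3\log_2m)$. Take $\theta=\min\{1,2\beta/17\}$. Then $\theta\gamma\le16\pi s/51<s$, and (12) applies.

*Lower bound.* The hard law spreads its diameter evenly over about $\log_2m$ scales. Let $J=\lceil\log_2(8m)\rceil$, so that $J\le4\log_2m$, and let $K$ be a multiple of $2^J$. Let $\nu$ be a sum of independent variables, of which $K2^{-j}$ are uniform on $\{0,\dots,2^j-1\}$, for each $j=1,\dots,J$. Then $0\le\nu\le KJ$.

For $|\theta|\le\pi$, a summand of scale $j$ has characteristic function of modulus at most $\pi/(2^j|\theta|)$. Suppose that $2\pi2^{-J}\le|\theta|\le\pi$, and take the least $j$ with $2^j|\theta|\ge2\pi$. Then $1\le j\le J$ and $2^{-j}\ge|\theta|/(4\pi)$. The summands of this scale alone give
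$$|\hat p(\theta)|\le2^{-K|\theta|/(4\pi)}.\tag{13}$$

Take $N=K$ and $q=\mathrm{Bin}(K,1/2)$, and consider (8) on $[-\pi,\pi]^m$.

- If $|\sum_l\theta_l|\le\pi/2$, the factor $\hat q$ has modulus at most $2^{-K/2}$.
- Otherwise, the coordinates with $|\theta_l|<2\pi2^{-J}$ contribute at most $\pi/4$ to $\sum_l|\theta_l|$. The remaining coordinates contribute at least $\pi/4$, so (13) gives $\prod_l|\hat p(\theta_l)|\le2^{-K/16}$.

By (9), $\chi\le(K+KJ+1)^{m/2}2^{-K/16}$. This is at most $1/T$ for some $K=(16+o(1))\log_2T$. Lemma 5 with $h=D/(KJ)$ gives
$$R_T(\mathcal B_D,m)\ge T\exp\Big(-(1+o(1))\frac{\pi sKJ}{2D}\Big)=T^{\,1-8\pi sJ/(D\ln2)-o(1)}\ge T^{\,1-146\beta-o(1)}.$$
Together with Lemma 4, this is the stated lower bound.

Finally, $O(\sqrt T)$ regret requires $\log_2m\ge D/(292s)$, and holds once $\log_2m\ge17D/(2s)$. ∎

## E Proof of Theorem 6

Put $\Omega_T=(\ln T)^{1-1/\alpha}$ for $1<\alpha<2$, $\Omega_T=\ln\ln T$ for $\alpha=1$, and $\Omega_T=1$ for $\alpha<1$. Below, $c$ and $C$ are positive constants that depend neither on $T$ nor on the particular law in $\mathcal T_{\alpha,\sigma}$.

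### E.1 Upper Bounds

For $\alpha<1$ the trivial bound suffices. In the other cases we use two of the copies and the notation of Appendix B.

Let $1<\alpha<2$ and $\alpha'=\alpha/(\alpha-1)$. Young's inequality gives $|tX_1|\le(\|\xi_1\|/\sigma)^\alpha+(\sigma|t|\|\omega\|)^{\alpha'}$. Hence $L(t)\le\ln4+2(\sigma|t|\|\omega\|)^{\alpha'}$, and (6) yields
$$\ln(1/V)\le\ln4+C\|\omega\|^{\alpha'}.\tag{14}$$

Let $\alpha=1$ and $t_0=1/(\sigma\|\omega\|)$. On the strip $|\operatorname{Re}\zeta|\le t_0$ we have $|G|\le4$, and $G$ is analytic in its interior. By (5), $|G(t\pm i/2)|\le4\sqrt V$ for $|t|\le t_0/2$. Since $\ln V\le0$, the inequality
$$\ln\frac{|G(t+iy)|}4\le\frac{\ln V}2\cdot\frac{\cos(\pi t/t_0)\cosh(\pi y/t_0)}{\cosh(\pi/(2t_0))}$$
holds on the boundary of the rectangle $|t|\le t_0/2$, $|y|\le1/2$. Its left side is subharmonic and its right side is harmonic, so it also holds at the origin. This gives
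$$\ln(1/V)\le2\ln4\cdot\cosh(\pi\sigma\|\omega\|/2).\tag{15}$$

Define $\ln\Lambda$ by the right-hand side of (14) or (15). For large $T$, we have $\Lambda(\omega)\le\sqrt T$ whenever $\|\omega\|\le c\,\Omega_T$. Since $a$ and $a-b$ are Gaussian, $\varepsilon^2\le T^{-1/2}+Ce^{-c\,\Omega_T^2}$. As $\Omega_T^2=o(\ln T)$, Lemma 1 gives the claimed bounds.

### E.2 Lower Bounds

We use a product of sinc functions, a device that goes back to Ingham [12]. For an integer $K\ge1$, let
$$\phi(x)=\prod_{j=1}^K\operatorname{sinc}^2(j^{-1/\alpha}x),\qquad\Omega=\sum_{j=1}^Kj^{-1/\alpha},\qquad\tau=\frac\pi{4m\Omega}\le1 .$$
The Fourier transform of $\phi$ is continuous and vanishes outside $(-2\Omega,2\Omega)$. By Poisson summation, $p'_j=\tau\phi(\tau j)/\int\phi$ is a probability distribution on $\mathbb Z$, and $\hat p'(\theta)=0$ for $\pi/(2m)\le|\theta|\le\pi$.

*Tails.* Since $\operatorname{sinc}^2x\ge1-x^2/3$, we have $\phi(x)\ge1-\frac{x^2}3\sum_{j\ge1}j^{-2/\alpha}$. The series converges because $\alpha<2$, so $\int\phi\ge c$ uniformly in $K$.

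For $|x|\ge2$, the first factor of $\phi(x)$ is at most $x^{-2}$, and every factor with $j\le|x/2|^\alpha$ is at most $1/4$. Thus, for all $x$,
$$\phi(x)\le\frac C{1+x^2}\exp\big(-\min\{K,|x/2|^\alpha\}\big).$$
Also $\tau\sum_j(1+\tau^2j^2)^{-1}\le1+\pi$. It follows that $\nu'\sim p'$ satisfies
$$\mathbb E\exp\big(\min\{K,|\tau\nu'/2|^\alpha\}\big)\le C_\alpha,$$
where $C_\alpha\ge2$ depends only on $\alpha$.

Set $\nu=\nu'$ if $|\tau\nu'/2|^\alpha\le K$, and $\nu=0$ otherwise. Let $p$ be the law of $\nu$. Then $\nu$ is symmetric, and
$$\Pr(\nu\ne\nu')\le C_\alpha e^{-K},\qquad\mathbb E\exp(|\tau\nu/2|^\alpha)\le C_\alpha.$$
Let $\vartheta=\ln2/\ln C_\alpha\le1$ and $h=\sigma\tau\vartheta^{1/\alpha}/2$. By Jensen's inequality, $\mathbb E\exp(|h\nu/\sigma|^\alpha)\le C_\alpha^\vartheta=2$. The law of $h\nu e_1$ therefore lies in $\mathcal T_{\alpha,\sigma}$.

*Parity.* Take $q_j=\frac14\operatorname{sinc}^2(\pi j/4)$. By Poisson summation, this is a probability distribution, and $\hat q(\theta)=0$ for $\pi/2\le|\theta|\le\pi$. Since $\hat q(\pi)=0$ and $q_0=1/4$, it is admissible with $N=1$.

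If $p$ is replaced by $p'$, the right-hand side of (8) vanishes identically. Indeed, the product of the $\hat p'(\theta_l)$ is nonzero on $[-\pi,\pi]^m$ only if $|\sum_l\theta_l|<\pi/2$, and the factor $\hat q$ is zero there. For the actual $p$, this gives
$$\chi\le\|S\|_1\le m\|p-p'\|_1\le2mC_\alpha e^{-K}.$$
Choose $K=\lceil\ln(2mC_\alpha T)\rceil$. Then $\chi\le1/T$ and $1/h=\Theta(\Omega)=\Theta(\Omega_T)$. Lemma 5 gives
$$R_T(\mathcal T_{\alpha,\sigma},m)\ge\frac T{256h}\,\rho_1(3/h)\ge c\,T\,e^{-C\Omega_T^2},$$
which is the required bound in all three cases. ∎
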